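# Semidefinite bounds on probabilities from moments: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Popescu showed that the best upper bound on $P(X\in S)$, given a feasible vector of moments of a random vector $X$ on $\Omega\supseteq S$, can be obtained by semidefinite optimization. One program suffices for a closed interval or upper tail in $\mathbb R$ or $\mathbb R_+$. A convergent sequence of programs suffices when $S$ and $\Omega$ are described by polynomial inequalities satisfying Putinar's compactness condition. Their proofs quote a strong duality theorem and Putinar's representation theorem. We give short proofs that quote neither. The main step is a single inequality which, applied $n+1$ times, proves the representation theorem without operator theory, Zorn's lemma or Pólya's theorem. Beyond finite-dimensional convexity, the only outside result is the Krivine–Stengle Positivstellensatz. It is used once, to reduce the general compactness condition to a ball constraint.

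**Key words.** moment problems, probability bounds, semidefinite optimization, sums of squares, quadratic modules

**AMS subject classifications.** 60E15, 90C22, 14P10

## 1. Introduction

The inequalities of Markov and Chebyshev bound a probability in terms of one or two moments. Bertsimas and Popescu [4] showed how to compute the best such bound from any finite number of moments by semidefinite optimization. Their multivariate theorem follows quickly from a theorem of Putinar [16], which carries nearly all of its difficulty. In this paper we give a proof that is short even when that difficulty is included.

We begin with notation. Let $\mathbb R[x]$ be the ring of real polynomials in $x=(x_1,\dots,x_n)$, and let $\mathcal P_k$ consist of those of degree at most $k$. Let $J_k$ be the set of exponents $\kappa\in\mathbb Z_+^n$ with $\kappa_1+\dots+\kappa_n\le k$. Throughout, $k\ge1$, the sets $S\subseteq\Omega\subseteq\mathbb R^n$ are closed, and $\chi_S$ is the indicator function of $S$.

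**Definition 1.1.** *For $\sigma=(\sigma_\kappa)_{\kappa\in J_k}$ and a random vector $X$ with values in $\Omega$, we write $X\sim\sigma$ if $E[X^\kappa]=\sigma_\kappa$ for all $\kappa\in J_k$. The vector $\sigma$ is feasible if such an $X$ exists.*

We always assume that $\sigma$ is feasible. The feasible vectors form a set $\mathcal M$, which we view in the space of the coordinates $\kappa\ne0$, since $\sigma_0=1$. For $g=\sum_\kappa y_\kappa x^\kappa\in\mathcal P_k$ we put $\sigma(g)=\sum_\kappa y_\kappa\sigma_\kappa$. Thus $\sigma(g)=E[g(X)]$ whenever $X\sim\sigma$.

**The bound problem.** Compute the tight upper bound
$$Z_P=\sup_{X\sim\sigma}P(X\in S).$$

Let $\Sigma_d$ be the set of sums of squares of polynomials in $\mathcal P_d$, and let $\Sigma=\bigcup_d\Sigma_d$. Let $x_{(d)}$ be the vector of monomials of degree at most $d$. The positive semidefinite matrices are the sums of matrices $ww'$, so
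$$\Sigma_d=\{x_{(d)}'Wx_{(d)}\mid W\succeq0\}.\tag{1.1}$$
Membership in $\Sigma_d$ is therefore a semidefinite constraint.

**Earlier work.** The duality between moment problems and polynomial majorants goes back to Isii [6] and Karlin (see [8]). Its geometric form is due to Kemperman [9]. Nesterov [14] described nonnegative univariate polynomials by semidefinite constraints, and Lasserre [11] and Parrilo [15] developed relaxations by sums of squares in several variables. These ideas are combined in [4].

Putinar's theorem, which builds on that of Schmüdgen [17], has several proofs. Each treats an *Archimedean* quadratic module, a notion recalled in section 4. The reduction to this case uses the Positivstellensatz of Krivine [10] and Stengle [19], in our proof as in all those known to us. Table 1 lists what the proofs use after that reduction.

**Table 1.** *Proofs of the representation theorem for Archimedean modules.*

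| Proof | Ingredients |
|---|---|
| Putinar [16] | Infinite-dimensional separation; the spectral theorem |
| Jacobi [7], Marshall [13], Laurent [12, §3.7] | Zorn's lemma; structure of maximal proper modules; a homomorphism to $\mathbb R$; removal of a denominator |
| Schweighofer [18], Averkov [2] | Pólya's theorem; penalty polynomials of large degree |
| Burgdorf, Scheiderer and Schweighofer [5] | Existence and multiplicativity of pure states |
| This paper | Inequality (4.1), applied $n+1$ times |

The simplest earlier proof we know, and the closest to ours, is Marshall's [13, Theorem 5.4.4]. It first studies maximal proper modules to obtain a sum of squares $p$ with $fp-1$ in the given module. It then removes $p$ by multiplying by a square $(C-p)^2$. The use of this square in (4.1) is taken from that proof.

Our observation is that the step works when $p$ is an arbitrary polynomial. It then says that a whole ideal can be added to the module, and repeating it constructs a minimizing point one coordinate at a time. The entire first stage of Marshall's proof becomes unnecessary. We have not found this argument in the literature.

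Recent work [20], [21] concerns sharp degree bounds in Putinar's theorem. Like [4], we prove convergence without a rate.

**Contributions and organization.** We reprove both semidefinite theorems of [4]. The closed-form bounds and complexity results of that paper are separate, and we do not treat them.

1. In section 2 we prove that there is no duality gap when $\Omega$ is compact or $n=1$. The moment vector may lie on the boundary of $\mathcal M$.

2. In section 3 we deduce the univariate theorem [4, Theorem 3.2], for closed intervals and upper tails in $\mathbb R$ or $\mathbb R_+$. The ideas in sections 2 and 3 are classical, and the gain there is a brief, self-contained treatment.

3. In section 4 we prove the multivariate theorem [4, Theorem 4.3 and Corollary 4.4] under its original hypothesis, Putinar's condition on $S$ and $\Omega$. The new argument is in section 4.1.

## 2. Primal and dual formulations

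The dual of the bound problem is
$$Z_D=\inf\{\sigma(g)\mid g\in\mathcal P_k,\ g\ge1\text{ on }S,\ g\ge0\text{ on }\Omega\}.\tag{2.1}$$
Its constraints say that $g\ge\chi_S$ on $\Omega$. Taking expectations gives $Z_P\le Z_D$. For the converse we use the separation argument of [6], [9].

**Theorem 2.1.** *Let $S\subseteq\Omega$ be closed and let $\sigma$ be feasible.*

(a) *If $\Omega$ is compact, then $Z_P=Z_D$.*

(b) *If $n=1$, then $Z_P=Z_D$. If also $\sigma$ is interior to $\mathcal M$, the infimum in (2.1) is attained.*

*Proof.* Put $v(x)=(x^\kappa)_{\kappa\in J_k\setminus\{0\}}$ and
$$\mathcal C=\operatorname{conv}\{(v(x),z)\mid x\in\Omega,\ -1\le z\le\chi_S(x)\}.$$
If $(\sigma,\gamma)\in\mathcal C$, the weights of a convex combination define an $X\sim\sigma$ with $P(X\in S)\ge\gamma$. Hence $(\sigma,\gamma)\notin\mathcal C$ for $\gamma>Z_P$.

An affine function $\ell$ on the ambient space satisfies $\ell(v(x),z)=g(x)-cz$ for some $g\in\mathcal P_k$ and $c\in\mathbb R$. Suppose that $\ell\ge0$ on $\mathcal C$, and that $\ell(\sigma,\gamma)=\sigma(g)-c\gamma\le0$ for some $\gamma\ge0$. Then $g\ge c\chi_S$ and $g\ge-c$ on $\Omega$. So $-c\le\sigma(g)\le c\gamma$, which forces $c\ge0$. There are two cases:

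- If $c>0$, then $g/c$ is feasible for (2.1) and has value at most $\gamma$.
- If $c=0$, then $g\ge0$ on $\Omega$ and $\ell(\sigma,\gamma)=\sigma(g)=0$.

(a) Here $\mathcal C$ is the convex hull of a compact set, so it is compact. For each $\gamma>Z_P$ we can choose $\ell$ as above with $\ell(\sigma,\gamma)<0$. The first case applies, and $Z_D\le\gamma$.

(b) The point $(\sigma,Z_P)$ is not interior to $\mathcal C$, so we can choose a nonconstant $\ell$ as above with $\gamma=Z_P$. In the first case $g/c$ is optimal, and we are done. In the second case $g\neq0$, and $\tau\mapsto\tau(g)$ is a nonconstant affine function minimized over $\mathcal M$ at $\sigma$. This can happen only if $\sigma$ is a boundary point.

In that case fix $X\sim\sigma$ and $\epsilon>0$. Since $E[g(X)]=0$, almost surely $X$ lies in the finite set $F$ of zeros of $g$ in $\Omega$. By interpolation, choose a polynomial $p$ with $p=\chi_S+\epsilon$ on $F$ and $\deg p<|F|\le\deg g$.

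Consider $(\chi_S-p)/g$ on $\Omega\setminus F$. It is negative near $F$, because $S$ is closed. It tends to $0$ at infinity, and it is bounded on the remaining compact set. So it is bounded above by some $\lambda$. Then $p+\lambda g$ is feasible for (2.1), and its value is $P(X\in S)+\epsilon\le Z_P+\epsilon$. ∎

## 3. The univariate bound problem

Let $n=1$. As in [14] and [4], we transfer an interval $I$ to the whole line by a substitution. For $g\in\mathcal P_k$ define a polynomial of degree at most $2k$ by
$$g_I(t)=\begin{cases}g(a+t^2),& I=[a,\infty),\\[2pt] g(a-t^2),& I=(-\infty,a],\\[2pt] (1+t^2)^k\,g\!\left(\dfrac{a+bt^2}{1+t^2}\right),& I=[a,b].\end{cases}\tag{3.1}$$
Its coefficients are linear in those of $g$.

**Proposition 3.1.** *For $I$ as in (3.1), a polynomial $g\in\mathcal P_k$ is nonnegative on $I$ if and only if $g_I\in\Sigma_k$.*

*Proof.* The argument of $g$ in (3.1) ranges over a dense subset of $I$. So $g\ge0$ on $I$ if and only if $g_I\ge0$ on $\mathbb R$.

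It remains to show that a nonnegative $f$ of degree at most $2k$ lies in $\Sigma_k$. This is clear for constants. Otherwise $f$ attains its minimum at some $t_0$, and
$$f=f(t_0)+(t-t_0)^2f_1,$$
with $f_1$ nonnegative and of degree at most $2k-2$. Induction on $k$ finishes the proof. ∎

**Theorem 3.2** ([4, Theorem 3.2]). *Let $\Omega$ be $\mathbb R_+$ or $\mathbb R$, let $S\subseteq\Omega$ be $[a,\infty)$ or $[a,b]$, and let $\sigma$ be feasible. Choose a family $\mathcal I$ of intervals as follows.*

| | $S=[a,\infty)$ | $S=[a,b]$ |
|---|---|---|
| $\Omega=\mathbb R_+$ | $[0,a]$ | $[0,\infty)$ |
| $\Omega=\mathbb R$ | $(-\infty,a]$ | $(-\infty,a]$ and $[b,\infty)$ |

*Then the tight upper bound on $P(X\in S)$ is the value of the semidefinite program*
$$\inf\{\sigma(g)\mid g\in\mathcal P_k,\ (g-1)_S\in\Sigma_k,\ g_I\in\Sigma_k\text{ for }I\in\mathcal I\}.\tag{3.2}$$
*The infimum is attained if $\sigma$ is interior to $\mathcal M$.*

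*Proof.* The intervals in $\mathcal I$ lie in $\Omega$ and cover $\Omega\setminus S$. By Proposition 3.1, problems (3.2) and (2.1) therefore have the same feasible polynomials. Apply Theorem 2.1(b). ∎

By (1.1), each constraint in (3.2) equates the coefficient of $t^r$ with $\sum_{i+j=r}W_{ij}$, for a matrix $W\succeq0$ of order $k+1$. Expanding (3.1) by the binomial theorem gives programs (3.8) and (3.9) of [4] and their variants for $\Omega=\mathbb R$.

## 4. The multivariate bound problem

A *quadratic module* is a set $Q\subseteq\mathbb R[x]$ that contains $1$ and is closed under addition and under multiplication by squares. In particular, it is a convex cone containing $\Sigma$. We write $f\le_Q g$ when $g-f\in Q$. Such inequalities can be added, and can be multiplied by elements of $\Sigma$.

The module $Q$ is *proper* if $-1\notin Q$, that is, if it contains no negative constant. It is *Archimedean* if every polynomial $f$ satisfies $f\le_Q C$ for some real $C>0$.

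### 4.1. Certificates of positivity

The next lemma is the heart of the proof. It says that a polynomial can be set equal to its best certified lower bound without creating a contradiction.

**Lemma 4.1.** *Let $Q$ be a proper Archimedean quadratic module, and let $f\in\mathbb R[x]$. Then*
$$\lambda=\sup\{t\in\mathbb R\mid t\le_Q f\}$$
*is finite, and $Q+(f-\lambda)\mathbb R[x]$ is a proper Archimedean quadratic module.*

*Proof.* We have $-B\le_Q f\le_Q B$ for some $B$. Since $Q$ is proper, $-B\le\lambda\le B$. Replacing $f$ by $f-\lambda$, we may assume that $\lambda=0$. Then $f+\epsilon\in Q$ for every $\epsilon>0$.

The set $Q+f\,\mathbb R[x]$ is a quadratic module, and it is Archimedean because it contains $Q$. Suppose that it contains $-1$. Then $1\le_Q fp$ for some polynomial $p$. Choose $C>0$ with $fp^2\le_Q C$, and then $D>0$ with $(C-p)^2\le_Q D$. For every $\epsilon>0$,
$$\begin{aligned}0&\le_Q(C-p)^2(f+\epsilon)\\&=C^2f-2Cfp+fp^2+\epsilon(C-p)^2\\&\le_Q C^2f-C+\epsilon D.\end{aligned}\tag{4.1}$$
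Taking $\epsilon=C/(2D)$ gives $1/(2C)\le_Q f$, which contradicts $\lambda=0$. ∎

**Proposition 4.2** (Putinar [16], Jacobi [7]). *Let $Q$ be an Archimedean quadratic module. Suppose that $f(a)>0$ at every $a\in\mathbb R^n$ where all members of $Q$ are nonnegative. Then $f\in Q$.*

*Proof.* If $Q$ is not proper, it contains all constants, and $-C\le_Q f$ gives $f\in Q$.

Otherwise apply Lemma 4.1 to $f,x_1,\dots,x_n$ in turn, starting from $Q$ and using at each step the module just produced. Call the resulting numbers $\lambda,a_1,\dots,a_n$, and put $a=(a_1,\dots,a_n)$. The last module $Q^*$ is proper. It contains $Q$, the polynomial $\lambda-f$, and the ideal generated by $x_1-a_1,\dots,x_n-a_n$.

For any $q\in Q^*$, the polynomial $q(a)-q$ lies in this ideal. So the constant $q(a)$ lies in $Q^*$, and hence $q(a)\ge0$. Applied to the members of $Q$, this shows that $f(a)>0$. Applied to $\lambda-f$, it shows that $\lambda\ge f(a)>0$. Since $\lambda$ was computed in $Q$ itself, $t\le_Q f$ for some $t>0$. Thus $f\in Q$. ∎

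### 4.2. The compactness condition

For a set with a given description $K=\{x\mid g_1(x)\ge0,\dots,g_m(x)\ge0\}$, put
$$Q_d(K)=\Sigma_d+g_1\Sigma_d+\dots+g_m\Sigma_d,\qquad Q(K)=\bigcup_dQ_d(K).$$
Then $Q(K)$ is a quadratic module, and $K$ is exactly the set of points where all its members are nonnegative.

The description satisfies *Putinar's condition* if $\{x\mid h(x)\ge0\}$ is compact for some $h\in Q(K)$. This is the hypothesis used in [4], and it implies that $K$ is compact. To handle an arbitrary $h$ we use the following classical result, in the case of a single inequality.

**Theorem 4.3** (Krivine [10], Stengle [19]; see [13, Theorem 2.2.1]). *If $f,h\in\mathbb R[x]$ and $f>0$ wherever $h\ge0$, then $pf=1+q$ for some $p,q\in\Sigma+h\Sigma$.*

Part (a) of the next lemma is standard. Part (b) is a rearrangement of Wörmann's argument; see [3] and [2, Lemma 9]. Write $\rho=x_1^2+\dots+x_n^2$.

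**Lemma 4.4.** *A quadratic module $Q$ is Archimedean in each of the following cases:*

(a) *$\rho\le_Q N$ for some $N>0$;*

(b) *$Q$ contains a polynomial $h$ for which $\{x\mid h(x)\ge0\}$ is compact.*

*Proof.* (a) We have $x_i^2\le_Q N$ for each $i$. Multiplying by squares and inducting on the degree gives $w^2\le_Q N^{\deg w}$ for every monomial $w$. Hence $\pm2w\le_Q1+w^2\le_Q1+N^{\deg w}$. Adding such inequalities bounds any polynomial.

(b) Choose $N>0$ with $\rho<N$ wherever $h\ge0$. Theorem 4.3 gives $p\in Q$ such that $u=(N-\rho)p$ satisfies $1\le_Q u$. Also $u(N-\rho)=(N-\rho)^2p\in Q$.

Thus $\{f\mid uf\in Q\}$ is a quadratic module containing $N-\rho$. By (a) it contains $C-u$ for some $C>0$, which means that $u^2\le_Q Cu$. Then
$$2Cu\le_Q u^2+C^2\le_Q Cu+C^2,$$
so $u\le_Q C$. Finally $\rho\le_Q\rho u\le_Q Nu\le_Q NC$, and (a) applies. ∎

### 4.3. Semidefinite formulations

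For $d\ge0$ define
$$Z_D(d)=\inf\{\sigma(g)\mid g\in\mathcal P_k,\ g-1\in Q_d(S),\ g\in Q_d(\Omega)\}.\tag{4.2}$$
By (1.1), this is a semidefinite program with matrices of order $\binom{n+d}{d}$. Its size is polynomial in $n$ and the number of constraints when $d$, $k$ and the degrees of the constraints are fixed.

It is the program constructed in the proof of [4, Theorem 4.3], whose displayed form has some inconsistent index ranges. Other conventions for bounding the degrees of the multipliers give the same limit, since the proof below uses only the unions $Q(S)$ and $Q(\Omega)$.

**Theorem 4.5** ([4, Theorem 4.3 and Corollary 4.4]). *Let $S\subseteq\Omega$ have descriptions satisfying Putinar's condition, and let $\sigma$ be feasible. Then $Z_D(d)$ is nonincreasing in $d$, and*
$$\lim_{d\to\infty}Z_D(d)=Z_D=Z_P.$$

*Proof.* The feasible sets of (4.2) increase with $d$ and lie in that of (2.1). So $Z_D(d)$ is nonincreasing and is at least $Z_D$.

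Let $g$ be feasible for (2.1), and let $\epsilon>0$. Then $g+\epsilon-1>0$ on $S$ and $g+\epsilon>0$ on $\Omega$. By Lemma 4.4 and Proposition 4.2, these polynomials lie in $Q_d(S)$ and $Q_d(\Omega)$, respectively, for all large $d$. For such $d$ we have $Z_D(d)\le\sigma(g)+\epsilon$. Hence $Z_D(d)\to Z_D$.

Since $\Omega$ is compact, Theorem 2.1(a) gives $Z_D=Z_P$. ∎

## 5. Concluding remarks

The proof is complete. We close with two remarks on Theorem 4.3, its only input from real algebraic geometry.

First, that theorem is not needed in the usual examples, where Lemma 4.4(a) applies directly.

- If a ball constraint $N-\rho\ge0$ is part of the description, there is nothing to check.
- If a constraint $g_i\ge0$ is a quadratic with negative definite Hessian, then $N-\rho-\tau g_i$ is a nonnegative quadratic for suitable $\tau,N>0$. It therefore lies in $\Sigma$.
- If $K$ is a polytope described by linear inequalities, Farkas' lemma gives $N\pm x_i\in Q(K)$ for large $N$. One then sums over $i$ the identity
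$$2N(N^2-x_i^2)=(N+x_i)^2(N-x_i)+(N-x_i)^2(N+x_i).$$

Second, under the general form of Putinar's condition some input of this kind must be expected, because Theorem 4.5 implies Artin's solution [1] of Hilbert's seventeenth problem. To see this, let $f\in\mathbb R[x]$ be nonzero and nonnegative, and add a variable $y$. Take $k=1$, let $\Omega$ be the unit ball, and prescribe the mean $(0,\tfrac12)$. Describe $S=\{0\}$ by the inequality $h\ge0$, where
$$h=-(\rho+y^2)(1+y^2f).$$
Then $Z_P\le\tfrac12$. So Theorem 4.5 gives an affine $g$ with $g(0,\tfrac12)<1$ and $g-1=s_0+s_1h$, where $s_0$ and $s_1$ are sums of squares. Here $s_1\ne0$, since $g-1$ takes a negative value. Comparing leading coefficients in $y$ gives $fc_1=c_0$, where $c_i$ is the leading coefficient of $s_i$. Each $c_i$ is a nonzero sum of squares in $\mathbb R[x]$, so $f$ is a quotient of sums of squares.
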